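\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Price of Model-free False Data Injection in Networked Control Systems: A Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a false data injection attacker loses by not knowing the plant. The plant is nonlinear and contracts toward its steady states at rate $\rho$, its output is linear, and the attacker pays for tracking error and injected energy. The answer is a factor $1+r^*$, given by one matrix inequality in the output matrix, the attack selection matrix and the energy weight. In the simplest case it equals $1/(1-\rho^2)$. After a number of steps nearly linear in the attack dimension, a model-free attack does as well as any model-based, time-varying attack whose energy is counted $1+r^*$ times. The factor is sharp. With $d$ additional unmeasured attack channels, which leave $r^*$ unchanged, any smaller factor requires $e^{\Omega(d)}$ steps, and it is NP-hard to achieve even when the model is disclosed. We also identify the limit of the zeroth-order attack of Luo et al. Its optimality gap need not vanish, contrary to the stated guarantee. Yet it attains the sharp factor when the energy weight is scalar, the energy bound is slack and $r^*<1$.
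\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrol} loops that are closed over a network are exposed to false data injection (FDI). Optimal FDI attacks are usually designed from a model of the plant \cite{chen}, so an operator may hope to gain protection by keeping the model secret. Luo \emph{et al.} \cite{luo} challenge this hope. Their attack uses only output measurements, and adjusts the injected signal by zeroth-order feedback optimization in order to pull the output toward a malicious target.

\subsection{Motivation}
The attack in \cite{luo} is compared with the best constant injection, and the bound obtained grows with the attack dimension. This does not tell the operator what the secret is worth, since an attacker who holds the model can also use time-varying signals. Moreover, the attack correlates each probe with the very next output. It therefore senses the immediate effect of an injection, whereas its objective depends on the steady-state effect. We are led to the following question. \emph{By what factor can an attacker who knows the model outperform one who does not, and does such a short-sighted attack achieve that factor?}

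\subsection{Contributions}
We answer the question for nonlinear plants with linear outputs. Table~\ref{tab} places the answer among earlier results.
\begin{table}[h]
\caption{Comparison of guarantees}\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
 & Zeroth-order \cite{luo,he} & Competitive \cite{shi,pan} & \textbf{This work}\\
\midrule
\textbf{Dynamics} & Unknown & Known & Unknown\\
\textbf{Benchmark} & Steady state & All sequences & All sequences\\
\textbf{Guarantee} & Additive, grows with dimension & Ratio & Ratio $1+r^*$\\
\textbf{Lower bound from} & -- & Future costs & Queries, NP-hardness\\
\bottomrule
\end{tabular}
\end{table}
\begin{itemize}
\item We give an explicit threshold $1+r^*$ and a model-free attack that attains it against all time-varying attacks (Theorems~\ref{t1} and~\ref{t2}). The steady-state objective need not be convex.
\item We find the point that the attack of \cite{luo} approaches, with a non-asymptotic bound (Theorem~\ref{t3}). This point can be suboptimal, which contradicts \cite[Theorem 1]{luo}. For a scalar energy weight it nevertheless attains the threshold (Corollary~\ref{c1}).
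\item We prove that beating the threshold takes exponentially many steps without the model, and is NP-hard with it (Theorem~\ref{t4}).
\end{itemize}

\subsection{Paper organization}
Section~\ref{s2} discusses earlier work and Section~\ref{s3} states the problem. Section~\ref{s4} presents the attack, Section~\ref{s5} treats residual feedback, and Section~\ref{s6} gives the lower bounds. Sections~\ref{s7}--\ref{s9} contain a discussion, examples and the conclusion. The proofs are in the Appendix.

\section{Related works}\label{s2}
Khojasteh \emph{et al.} \cite{kho} study the detectability of attackers who first learn the plant. The attack of \cite{luo} avoids identification. It builds on the residual-feedback estimator of Zhang \emph{et al.} \cite{zhang} and on the controller of He \emph{et al.} \cite{he}, whose stationarity bound retains a term due to transients that is quadratic in the dimension. Robert and Bianchin \cite{robert} analyze direct search in feedback, again treating transients as an oracle error.

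Feedback optimization with an inexact sensitivity is studied by Colombino \emph{et al.} \cite{col} and Wang \emph{et al.} \cite{wang}. Its equilibria resemble the performatively stable points of Perdomo \emph{et al.} \cite{perdomo}, whose contraction argument for repeated minimization underlies our Lemma~\ref{l2}. Suboptimality in this line of work is measured against a static optimizer, and Miller \emph{et al.} \cite{miller} show that stable points can be arbitrarily bad in general.

The closest ratio bounds come from online optimization with switching costs, where the dynamics are known and the player chooses the next state directly. For linear dynamics of norm $\rho<1$, Theorem 1 of Shi \emph{et al.} \cite{shi} implies that a greedy player has ratio $1/(1-\rho^2)$. Pan \emph{et al.} \cite{pan} extend this analysis to known Lipschitz dynamics. The simplest value of our constant has thus appeared before as an upper bound. The lower bounds in those works come from unknown future costs. Here the cost is fixed and known, the dynamics are unknown, and actuation and measurement are partial.

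Several proof ideas are borrowed. Theorem~\ref{t1} combines a price-of-anarchy argument \cite{rough} with a storage function, as in economic predictive control \cite{angeli}. Optimizing a modified objective to improve the worst equilibrium is the idea of non-oblivious local search \cite{khanna}. Hiding a random direction is standard in oracle complexity \cite{ny}. Dobzinski and Vondr\'ak \cite{dv} used list-decodable codes to turn oracle lower bounds into computational ones.

\section{Problem formulation}\label{s3}
\subsection{System dynamic model \& adversary model}
With the operator's controller absorbed into $f$, the attacked plant is
\begin{equation}\label{sys}
x_{k+1}=f(x_k)+\Gamma\theta_k,\qquad y_k=Cx_k,
\end{equation}
where $x_k\in\R^n$, $\theta_k\in\R^p$ and $y_k\in\R^q$. The matrix $\Gamma$ selects the compromised states, so $\Gamma^\T\Gamma=I$. We write $B=C\Gamma$ and assume that $B$ has full row rank. Norms are Euclidean or spectral.

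\begin{assumption}\label{a1}
There is $\rho\in(0,1)$ such that every $\theta\in\R^p$ has a steady state $x_{ss}(\theta)=f(x_{ss}(\theta))+\Gamma\theta$ with
\[
\|f(x)-f(x_{ss}(\theta))\|\le\rho\|x-x_{ss}(\theta)\|\quad\text{for all }x.
\]
\end{assumption}
\begin{remark}
Assumption~\ref{a1} holds for every $\rho$-contraction $f$. It also follows from the Lyapunov conditions of \cite{luo} with $\rho^2=\mu/2$, where $\mu$ is the convergence rate defined there; see the proof of \cite[Lemma 3]{luo}. The requirement $\mu<1$ of \cite{luo} corresponds to $\rho^2<1/2$.
\end{remark}
Assumption~\ref{a1} is in force throughout. We put $\beta=1-\rho^2$ and $h(\theta)=Cx_{ss}(\theta)$. The adversary observes $y_k$ and has the energy budget $\mathcal U=\{\theta:\|\theta\|^2\le R\}$, with projection $\Pi_{\mathcal U}$.

\subsection{Problem formulation}
Fix a target $\bar y$ and a weight $Q\succ0$ with least eigenvalue $\lambda$. Let $\ell(y)=\|y-\bar y\|$ and $\Phi(\theta,y)=\ell(y)+\theta^\T Q\theta$. The problem posed in \cite{luo} is
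\[
\mathcal P_1:\quad\min_{\theta\in\mathcal U}\ \Phi(\theta,h(\theta)).
\]
We use a stronger benchmark. For an injection sequence $\boldsymbol\theta$ applied from $x_0$, define
\[
J_T^{a}(\boldsymbol\theta)=\frac1T\sum_{k=0}^{T-1}\big[\ell(y_{k+1})+a\,\theta_k^\T Q\theta_k\big],\qquad J_T=J_T^1,\qquad J_T^*=\inf_{\boldsymbol\theta}J_T(\boldsymbol\theta).
\]
The infimum is over all sequences, including those that violate the budget. We call the budget \emph{slack} if $4\lambda^2R\ge\|B\|^2$.

The threshold is $1+r^*$, where $r^*$ is the least $r>0$ such that
\begin{equation}\label{lmi}
r\lambda\,B(Q+r\lambda I)^{-1}B^\T\succeq\rho^2CC^\T,
\end{equation}
and $r^*=\infty$ if there is none. The left side increases strictly from $0$ to $BB^\T$. Hence $r^*$ is finite exactly when $BB^\T\succ\rho^2CC^\T$. If $Q=\lambda I$ and every state that enters the output is compromised, i.e., $BB^\T=CC^\T$, then
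\begin{equation}\label{simple}
1+r^*=\frac1{1-\rho^2}=\frac2{2-\mu}.
\end{equation}

The letter $K$ denotes constants that depend only on $\rho,r,R,\lambda$ and on bounds for $\|Q\|$, $\|C\|$, $\|x_0-x_{ss}(0)\|$ and $\|\bar y-h(0)\|$. In particular, they do not depend on $n$, $p$ or $q$. Since $\|x_{k+1}-x_{ss}(0)\|\le\rho\|x_k-x_{ss}(0)\|+\|\theta_k\|$, injections of norm at most $\sqrt R+1$ keep $\|x_k-x_{ss}(0)\|$ and the cost per step below $K$.

\section{Model-free attack strategy design}\label{s4}
We first describe the operating point that the attack seeks. We then give the attack and bound its cost.

\subsection{Preliminaries of myopic points}
\begin{lemma}\label{l1}
Let $x^\circ=x_{ss}(\theta^\circ)$, $x^+=f(x)+\Gamma\theta$ and $e=\beta(x^+-x^\circ)-\Gamma(\theta-\theta^\circ)$, with $\theta^\circ,x,\theta$ arbitrary. Then
\[
\|e\|^2\le\rho^2\|\theta-\theta^\circ\|^2+\rho^2\beta\big(\|x-x^\circ\|^2-\|x^+-x^\circ\|^2\big).
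\]
Consequently $W(\theta)=\beta x_{ss}(\theta)-\Gamma\theta$ is $\rho$-Lipschitz, and $\beta h(\theta)=B\theta+CW(\theta)$.
\end{lemma}

Let $S\succ0$ have least eigenvalue $\lambda_S$. We call $\theta^\circ$ a \emph{myopic point} for $S$ if
\begin{equation}\label{myopic}
B^\T s^\circ+2S\theta^\circ=0\quad\text{for some }s^\circ\in\partial\ell(h(\theta^\circ)).
\end{equation}
This says that, from the state $x_{ss}(\theta^\circ)$, the injection $\theta^\circ$ minimizes the cost of the next step alone, with energy weight $S$.

Let $\chi(S)$ be the least $\chi$ such that $\rho^2CC^\T\preceq\chi\lambda_SBS^{-1}B^\T$. It is unchanged by scaling $S$. For $\nu\ge0$ we have $\lambda_SS^{-1}\preceq(\lambda_S+\nu)(S+\nu I)^{-1}\preceq I$, and also $BB^\T\preceq CC^\T$. Therefore
\begin{equation}\label{chi}
\rho^2\le\chi(S+\nu I)\le\chi(S).
\end{equation}
Condition \eqref{lmi} is the same as $\chi(Q+r\lambda I)\le r/(1+r)$. By \eqref{chi}, it implies $\beta(1+r)\ge1$.

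\begin{lemma}\label{l2}
For $\omega\in\R^n$ let $G_S(\omega)=\arg\min_\theta\{\|B\theta+C\omega-\beta\bar y\|+\theta^\T S\theta\}$. Then $\|G_S(\omega)\|\le\|B\|/(2\lambda_S)$, and $G_S$ is Lipschitz with constant $\sqrt{\chi(S)}/\rho$. The myopic points for $S$ are the fixed points of $G_S\circ W$. If $\chi(S)<1$, there is exactly one.
\end{lemma}

\subsection{Attack strategy design}
The attack is tuned by $\rho$, a number $r$ satisfying \eqref{lmi}, and an accuracy $\epsilon\in(0,1/2]$. It needs no other knowledge of $f$, $\Gamma$, $C$ or $n$. Let $N=\lceil c\log(2p/\epsilon)\rceil$, where $c$ is large enough in terms of $\rho$ and $r$. For $\nu\ge0$ put
\[
S_\nu=\beta\big(Q+r\lambda I+(1+r)\nu I\big).
\]
\textbf{Step 1: Measure the immediate response.} For each $i\le p$, inject zero for $N$ steps. Then, at time $k$ say, inject $\sqrt R$ times the $i$-th unit vector. Take $(y_{k+1}-y_k)/\sqrt R$ as the $i$-th column of $\hat B$.\\
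\textbf{Step 2: Close the loop.} The loop with multiplier $\nu$ is
\begin{equation}\label{loop}
\vartheta_k=\arg\min_\theta\big\{\|\beta(y_k-\bar y)+\hat B(\theta-\theta_{k-1})\|+\theta^\T S_\nu\theta\big\},\qquad\theta_k=\Pi_{\mathcal U}[\vartheta_k].
\end{equation}
If the budget is slack, run it with $\nu=0$ from now on. Otherwise go to Step 3.\\
\textbf{Step 3: Tune the multiplier.} Start from $[\nu_-,\nu_+]=[0,\|\hat B\|/(2\sqrt R)]$. Run \eqref{loop} for $N$ steps at the midpoint. Move $\nu_-$ to the midpoint if the last $\vartheta_k$ lies outside $\mathcal U$, and move $\nu_+$ there otherwise. After $\lceil\log_2(1/\epsilon)\rceil$ such rounds, run \eqref{loop} with $\nu=\nu_-$ from then on.

\subsection{Performance analysis}
The first theorem compares one myopic point with every trajectory of the plant.
\begin{theorem}\label{t1}
Let $r$ satisfy \eqref{lmi}, let $\theta^\circ$ be the myopic point for $\beta(Q+r\lambda I)$, and let $x^\circ=x_{ss}(\theta^\circ)$. For every initial state $x_0$, every $T$ and every injection sequence $\boldsymbol\theta'$,
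\[
\Phi(\theta^\circ,h(\theta^\circ))\le J_T^{1+r}(\boldsymbol\theta')+\frac{\beta(1+r)\lambda}{T}\|x_0-x^\circ\|^2.
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $r$ satisfy \eqref{lmi}. The attack above stays in $\mathcal U$, and there is $k_0\le K(p+\log\frac1\epsilon)\log\frac{2p}\epsilon$ such that
\begin{equation}\label{main}
\Phi(\theta_k,y_{k+1})\le J_T^{1+r}(\boldsymbol\theta')+K\Big(\epsilon+\frac1T\Big)
\end{equation}
for all $k\ge k_0$, all $T$, and all $\boldsymbol\theta'$ with $\frac{1+r}T\sum_{i<T}\|\theta_i'\|^2\le R$. If the budget is slack, \eqref{main} holds for every $\boldsymbol\theta'$. In that case, for $T\ge2$ and $\epsilon=1/T$,
\[
J_T(\boldsymbol\theta)\le(1+r)J_T^*+\frac{K(p+\log T)\log(2pT)}T.
\]
\end{theorem}
The proofs are in Appendices~\ref{pl1}--\ref{pt2}. Taking $r=r^*$ in \eqref{main} shows that the model is worth at most a factor $1+r^*$ in energy. No factor is lost on the tracking term.

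\section{Residual feedback attack}\label{s5}
The attack of \cite{luo} uses only values of the cost. We write it with a general weight $S$; the original choice is $S=Q$. Let $w_0\in\mathcal U$, and let the $v_k$ be independent and uniform on the unit sphere. With $\Phi_k=\ell(y_{k+1})+\theta_k^\T S\theta_k$ and $\Phi_{-1}=0$, the attack is
\begin{equation}\label{rf}
\theta_k=w_k+\delta v_k,\qquad\tilde\phi_k=\frac{pv_k}\delta(\Phi_k-\Phi_{k-1}),\qquad w_{k+1}=\Pi_{\mathcal U}[w_k-\eta\tilde\phi_k].
\end{equation}
\begin{assumption}\label{a2}
We have $\chi(S)<1/2$, $4\lambda_S^2R\ge\|B\|^2$, $0<\delta\le1$ and $0<\eta\le\min\{\delta^4/p^2,\,1/(2\|S\|)\}$.
\end{assumption}
In this section $K$ may also depend on $\lambda_S$, $\|S\|$ and $\chi(S)$. Let $\theta^\circ,s^\circ$ be as in \eqref{myopic}. For $\|s\|\le1$ define
\[
\mathcal E(s,y)=\ell(y)-s^\T(y-\bar y),\qquad V(z)=\beta\,\mathcal E(s^\circ,h(z))+(z-\theta^\circ)^\T S(z-\theta^\circ).
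\]
The defect $\mathcal E(s,y)$ is nonnegative, and it vanishes exactly when $s\in\partial\ell(y)$.

\begin{lemma}\label{l3}
Suppose that Assumption~\ref{a2} holds. Let $z,z'\in\mathcal U$, $0<t\le2$, $\|s\|\le1$ and $z'=z-t(B^\T s+2Sz')+\pi$. Then
\[
V(z')-V(z)\le-2\lambda_S^2(1-2\chi(S))\,t\,\|z'-\theta^\circ\|^2+K\big(\mathcal E(s,h(z'))+\|\pi\|\big).
\]
\end{lemma}

\begin{theorem}\label{t3}
Under Assumption~\ref{a2}, the attack \eqref{rf} satisfies
\[
\frac1T\sum_{k=0}^{T-1}\E\big[\|\theta_k-\theta^\circ\|+\|y_{k+1}-h(\theta^\circ)\|\big]\le K\big(\delta^{1/8}+(\eta T)^{-1/2}\big).
\]
\end{theorem}

\begin{corollary}\label{c1}
Suppose that $r^*<1$ and the budget is slack. Take $S=\beta(Q+r^*\lambda I)$, or take $S=Q$ if $Q=\lambda I$. For $\delta,\eta$ as in Assumption~\ref{a2}, the attack \eqref{rf} satisfies
\[
\E J_T(\boldsymbol\theta)\le(1+r^*)J_T^*+K\big(\delta^{1/8}+(\eta T)^{-1/2}\big).
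\]
\end{corollary}
The proofs are in Appendices~\ref{pl3} and~\ref{pt3}. Any fixed accuracy is reached in $\mathcal O(p^2)$ steps. In the setting of \eqref{simple}, the condition $r^*<1$ is exactly the assumption $\mu<1$ of \cite{luo}.

\section{Limits on attack design}\label{s6}
The hard plants come from a converse to Lemma~\ref{l1}.
\begin{lemma}\label{l4}
Let $\Omega:\R^n\to\R^n$ be $\rho$-Lipschitz. For each $x$, the equation $\varphi=\rho^2x+\Omega(x-\varphi)$ has a unique solution $\varphi=f(x)$. The map $f$ is a $\rho$-contraction, and its steady states satisfy $\beta x_{ss}(\theta)=\Gamma\theta+\Omega(\Gamma\theta)$.
\end{lemma}

To \emph{pad} the problem with $d$ channels, we replace $(C,\Gamma,Q)$ by
\[
\big([\,C\ \ 0\,],\ \mathrm{diag}(\Gamma,I_d),\ \mathrm{diag}(Q,\lambda I_d)\big).
\]
This adds $d$ compromised states that are not measured. It changes neither $r^*$ nor slackness.

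\begin{theorem}\label{t4}
Fix $C,\Gamma,Q,\rho,R$ and $1<a<1+r^*$, where $r^*=\infty$ is allowed. There are a target $\bar y$ and constants $j,c,K>0$, independent of $d$, for which the following holds in the padded problem with $x_0=0$. Call a $\rho$-contraction \emph{vulnerable} if some constant injection $\theta^\sharp$ has
\[
h(\theta^\sharp)=\bar y,\qquad a\,\Phi(\theta^\sharp,\bar y)\le j,\qquad a\|\theta^\sharp\|^2\le R.
\]
\begin{enumerate}
\item For every $T$ and every randomized attack within the budget, there is a vulnerable $f$ on which
\[
\E J_T(\boldsymbol\theta)\ge j-K\big(T^{-1}+Te^{-cd}\big).
\]
The attack may know everything except $f$, observe the whole state, and evaluate $f$ at one further point of its choice per step.
\item Suppose that $C,\Gamma,Q,\rho,R$ are rational, and that $f$ is given as a program that evaluates it to any requested precision in polynomial time. It is NP-hard to distinguish vulnerable plants from those on which every attack within the budget has $J_T\ge j-K/T$ for all $T$. In particular, it is NP-hard to approximate the value of $\mathcal P_1$ within any constant factor below $1+r^*$.
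\end{enumerate}
\end{theorem}
The proofs are in Appendices~\ref{pl4} and~\ref{pt4}. On a vulnerable plant, the constant attack $\theta^\sharp$ has $J_T^a\le j+K/T$. Hence the factor $1+r^*$ cannot be lowered in either statement of Theorem~\ref{t2}, or in Corollary~\ref{c1}, over horizons that are subexponential in $d$.

\section{Discussion}\label{s7}
\emph{Moving targets.} Let the target be bounded, known before each injection, and of path length $L$ over the horizon. Restart the attack of Section~\ref{s4} whenever the target is farther than $\epsilon$ from its value at the last restart. There are at most $1+L/\epsilon$ phases. A competitor with $(1+r)\|\theta_k'\|^2\le R$ for all $k$ has bounded states, and Theorem~\ref{t1} allows any initial state. So \eqref{main} applies in each phase, and summing gives
\[
J_T(\boldsymbol\theta)\le J_T^{1+r}(\boldsymbol\theta')+K\big(\epsilon+(1+L/\epsilon)k_0/T\big).
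\]
The same factor therefore holds for slowly moving targets.

\emph{Nonlinear outputs.} The model of \cite{luo} allows any Lipschitz output map. In that generality no finite factor exists over subexponential horizons. Take $f=0$, $\Gamma=Q=I_d$, the output map $\psi_{\{e\}}$ of \eqref{psi} with a random unit vector $e$, and $\bar y=\gamma t$. The injection $te$ costs $t^2$. By \eqref{cap}, any attack sees only the output $0$, and pays at least $\gamma t$, with probability at least $1-Te^{-\varepsilon^2d/2}$. The ratio $\gamma/t$ is unbounded as $t\to0$.

\emph{Scope.} The threshold is sharp over the padded family. A particular system with few channels may admit a smaller factor. We do not know whether Theorem~\ref{t3} extends to $1/2\le\chi(S)<1$ or to a binding budget, although Theorem~\ref{t2} has neither restriction. Noise and detectors are not treated.

\section{Illustrative examples}\label{s8}
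\emph{The optimality gap need not vanish.} Let $f(x)=x/2$, $C=\Gamma=Q=1$, $R=4$ and $\bar y=2$, so that $\mu=1/2$. The objective $|2\theta-2|+\theta^2$ of $\mathcal P_1$ is convex, with minimum $1$ at $\theta=1$. The myopic point for $Q$ is $\theta^\circ=1/2$, with cost $5/4$. By Theorem~\ref{t3}, for small constant $\eta$ and large $T$ the average gap of \eqref{rf} is $1/4+\mathcal O(\delta^{1/8})$. Theorem 1 of \cite{luo} admits such step sizes and states that the gap tends to zero. The bound derived in its proof contains a term $194M^2p^2$, independent of $T$, that is missing from the statement. The ratio $5/4$ agrees with our bound $1+r^*=4/3$.

\emph{Two closed forms.} If $Q=\lambda I$, let $\cos\alpha=\min_{s\ne0}\|B^\T s\|/\|C^\T s\|$. Then $1+r^*=1/(1-\rho^2/\cos^2\alpha)$ when $\cos\alpha>\rho$, and $r^*=\infty$ otherwise. An operator can thus remove every finite worst-case guarantee by protecting enough of the measured states. If instead $C=\Gamma=I$, then $r^*=\mathrm{cond}(Q)\rho^2/(1-\rho^2)$.

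\emph{The shift $r\lambda I$ is needed.} Let $\rho=1/2$, $\Gamma=I_2$, $C=[1\ \ 4]/\sqrt{17}$ and $Q=\mathrm{diag}(1,16)$. Then $r=5$ satisfies \eqref{lmi}. Myopic points for the unshifted weight $Q$ lie on the line through $b=(4,1)^\T/\sqrt{17}$, and $Cb=8/17<\rho$. Lemma~\ref{l4} with $\Omega(z)=-\frac8{17}C^\T b^\T z$ gives a linear plant with $h=0$ on this line. For $\bar y>0$, the myopic point for $Q$ costs $\bar y+1/34$, while injecting nothing costs $\bar y$. The ratio is unbounded as $\bar y\to0$.

\section{Conclusion}\label{s9}
For contracting plants with linear outputs, the model is worth at most a factor $1+r^*$ in attack energy, and in high dimension this factor is exact. Unless $\mathrm P=\mathrm{NP}$, an attacker who holds the model but runs in polynomial time has no better worst-case factor. Residual feedback attains the factor when $r^*<1$ and the budget is slack, although it does not solve $\mathcal P_1$. Finding the threshold under detection constraints remains open.

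\section{Appendix}
\subsection{Proof of Lemma \ref{l1}}\label{pl1}
Expanding both sides shows that, for all $\xi$ and $z$,
\begin{equation}\label{id}
\|\beta\xi-z\|^2-\rho^2\|z\|^2=\beta\big(\|\xi-z\|^2-\rho^2\|\xi\|^2\big).
\end{equation}
Take $\xi=x^+-x^\circ$ and $z=\Gamma(\theta-\theta^\circ)$. Then $\xi-z=f(x)-f(x^\circ)$ has norm at most $\rho\|x-x^\circ\|$, which gives the inequality. For $x=x_{ss}(\theta)$ we have $x^+=x$ and $e=W(\theta)-W(\theta^\circ)$, which gives the Lipschitz bound. \hfill$\square$

\subsection{Proof of Lemma \ref{l2}}
We have $\theta=G_S(\omega)$ exactly when $B^\T s+2S\theta=0$ for some $s\in\partial\ell((B\theta+C\omega)/\beta)$. Since $\|s\|\le1$, the norm bound follows. By Lemma~\ref{l1}, so does the description of myopic points.

Take two arguments of $G_S$, and let $\Delta\omega,u,\Delta s$ be the differences of the corresponding $\omega,\theta,s$. Then $B^\T\Delta s=-2Su$, so $\rho^2\|C^\T\Delta s\|^2\le4\chi(S)\lambda_Su^\T Su$. Monotonicity of $\partial\ell$ gives $\Delta s^\T(Bu+C\Delta\omega)\ge0$. Hence
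\[
2u^\T Su\le\|C^\T\Delta s\|\|\Delta\omega\|\le\tfrac2\rho\sqrt{\chi(S)\lambda_S\,u^\T Su}\;\|\Delta\omega\|,
\]
and $\|u\|\le\sqrt{\chi(S)}\|\Delta\omega\|/\rho$. If $\chi(S)<1$, then $G_S\circ W$ is a contraction. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}
Put $D=Q+r\lambda I$, $\tau=(1+r)\lambda$ and $\sigma=s^\circ/\beta$. By \eqref{myopic} and \eqref{lmi},
\[
B^\T\sigma=-2D\theta^\circ,\qquad\rho^2\|C^\T\sigma\|^2\le4r\lambda\,\theta^{\circ\T}D\theta^\circ.
\]
Consider any transition $x^+=f(x)+\Gamma\theta$. Let $u=\theta-\theta^\circ$ and $\Delta=\|x-x^\circ\|^2-\|x^+-x^\circ\|^2$, and let $e$ be as in Lemma~\ref{l1}. Convexity, Young's inequality and Lemma~\ref{l1} give, in turn,
\begin{align*}
\ell(Cx^+)-\ell(Cx^\circ)&\ge\sigma^\T(Bu+Ce)\\
&\ge-2\theta^{\circ\T}Du-\frac{\rho^2\|C^\T\sigma\|^2}{4\tau}-\frac{\tau}{\rho^2}\|e\|^2\\
&\ge-2\theta^{\circ\T}Du-\frac r{1+r}\theta^{\circ\T}D\theta^\circ-\tau\|u\|^2-\tau\beta\Delta.
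\end{align*}
With $b=r\theta^\circ+(1+r)u$, expansion in $\theta^\circ$ and $u$ shows that
\[
(1+r)\theta^\T Q\theta-\theta^{\circ\T}Q\theta^\circ-2\theta^{\circ\T}Du-\frac r{1+r}\theta^{\circ\T}D\theta^\circ-\tau\|u\|^2=\frac{b^\T(Q-\lambda I)b}{1+r}\ge0.
\]
Combining the last two displays gives
\[
\Phi(\theta^\circ,h(\theta^\circ))\le\ell(Cx^+)+(1+r)\theta^\T Q\theta+\tau\beta\Delta.
\]
Average along the trajectory of $\boldsymbol\theta'$. The terms $\Delta$ telescope. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}\label{pt2}
Put $\chi=r/(1+r)$ and $G_\nu=G_{S_\nu}$. By \eqref{chi}, $\chi(S_\nu)\le\chi$ and $S_\nu\succeq(\lambda+\nu)I$.

\emph{Measurement error.} The error in a column of $\hat B$ is $C(f(x_k)-x_k)/\sqrt R$, where $\|x_k-x_{ss}(0)\|\le K\rho^N$. Hence $\|\hat B-B\|\le K\sqrt p\rho^N\le K\epsilon^4$ for large $c$. If $\hat B$ is replaced by $B$, the minimizer in \eqref{loop} becomes $G_\nu(\beta x_k-\Gamma\theta_{k-1})$. Both objectives are $2\lambda$-strongly convex. They differ by at most $K\epsilon^4$ on a ball of radius $K$ that contains both minimizers. Therefore
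\begin{equation}\label{pert}
\|\vartheta_k-G_\nu(\beta x_k-\Gamma\theta_{k-1})\|\le K\epsilon^2.
\end{equation}

\emph{Convergence for fixed $\nu$.} The map $\Pi_{\mathcal U}\circ G_\nu\circ W$ is a $\sqrt\chi$-contraction. Let $\hat\theta_\nu$ be its fixed point and $\hat\vartheta_\nu=G_\nu(W(\hat\theta_\nu))$. Set $u_k=\theta_k-\hat\theta_\nu$, $\xi_k=x_k-x_{ss}(\hat\theta_\nu)$ and $e_k=\beta\xi_k-\Gamma u_{k-1}$. Then $\beta x_k-\Gamma\theta_{k-1}=W(\hat\theta_\nu)+e_k$. By \eqref{pert} and Lemma~\ref{l2},
\[
\|u_k\|\le\|\vartheta_k-\hat\vartheta_\nu\|\le\sqrt\chi\,\|e_k\|/\rho+K\epsilon^2.
\]
We use this, with $\|e_k\|\le K$, first in Lemma~\ref{l1} and then in $\|\xi_{k+1}\|\le\rho\|\xi_k\|+\|u_k\|$:
\begin{align*}
\|e_{k+1}\|^2+\rho^2\beta\|\xi_{k+1}\|^2&\le\chi\|e_k\|^2+\rho^2\beta\|\xi_k\|^2+K\epsilon^2,\\
\|\xi_{k+1}\|^2&\le\rho\|\xi_k\|^2+\frac{\|e_k\|^2}{\rho^2(1-\rho)}+K\epsilon^2.
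\end{align*}
Let $\alpha=(1-\chi)\rho^2(1-\rho)/2$ and $U_k=\|e_k\|^2+(\rho^2\beta+\alpha)\|\xi_k\|^2$. Adding $\alpha$ times the second line to the first gives $U_{k+1}\le\kappa U_k+K\epsilon^2$, where $\kappa<1$ depends only on $\rho$ and $r$. For large $c$ it follows that, from the $N$-th step of a run onward,
\begin{equation}\label{settle}
\|u_k\|+\|\xi_k\|+\|\vartheta_k-\hat\vartheta_\nu\|\le K\epsilon.
\end{equation}

\emph{Choice of $\nu$.} Let $\theta=G_\nu(\omega)$ and $\theta'=G_{\nu'}(\omega)$. Monotonicity of $\partial\ell$ gives $(\theta-\theta')^\T(S_\nu\theta-S_{\nu'}\theta')\le0$, so $\|\theta-\theta'\|\le K|\nu-\nu'|$. By uniform contraction, $\hat\theta_\nu$ and $m(\nu)=\|\hat\vartheta_\nu\|$ are $K$-Lipschitz in $\nu$. Step 3 maintains
\[
m(\nu_+)\le\sqrt R+K\epsilon,\qquad\text{and}\qquad\nu_-=0\ \text{ or }\ m(\nu_-)\ge\sqrt R-K\epsilon.
\]
This holds initially by the norm bound of Lemma~\ref{l2}, and after each round by \eqref{settle}. At the end $\nu_+-\nu_-\le K\epsilon$. So the final $\nu$ has $m(\nu)\le\sqrt R+K\epsilon$, that is, $\|\hat\theta_\nu-G_\nu(W(\hat\theta_\nu))\|\le K\epsilon$. Let $\theta^\circ$ be the myopic point for $S_\nu$. Since $G_\nu\circ W$ is a contraction,
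\begin{equation}\label{cs}
\|\hat\theta_\nu-\theta^\circ\|\le K\epsilon,\qquad\nu(R-\|\theta^\circ\|^2)\le K\epsilon.
\end{equation}
If the budget is slack, then $\nu=0$ and $G_0$ maps into $\mathcal U$. Thus $\hat\theta_0=\theta^\circ$, and \eqref{cs} holds again.

\emph{Comparison.} The weight $Q+\nu I$ satisfies \eqref{lmi} with the same $r$, because $\chi(S_\nu)\le\chi$. Its shifted weight in Theorem~\ref{t1} is $S_\nu$. Hence
\[
\Phi(\theta^\circ,h(\theta^\circ))+\nu\|\theta^\circ\|^2\le J_T^{1+r}(\boldsymbol\theta')+\nu\,\frac{1+r}T\sum_{i<T}\|\theta_i'\|^2+\frac KT.
\]
With \eqref{settle} and \eqref{cs}, this proves \eqref{main}. When $\nu=0$, no restriction on $\boldsymbol\theta'$ is used. Steps 1 and 3, and the first $N$ steps of the final run, take $k_0\le(N+1)(p+\lceil\log_2\frac1\epsilon\rceil+1)$ steps. Each costs at most $K$, and $J_T^{1+r}\le(1+r)J_T$. This gives the last claim. \hfill$\square$

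\subsection{Proof of Lemma \ref{l3}}\label{pl3}
Write $\chi=\chi(S)$, $\varepsilon=\mathcal E(s,h(z'))$, $\Delta=s-s^\circ$, $u=z'-\theta^\circ$ and $X=\rho\|C^\T\Delta\|$. Let $F=B^\T s+2Sz'=B^\T\Delta+2Su$. For every $y$,
\begin{equation}\label{sub}
\ell(y)\ge s^\T(y-\bar y)=\ell(h(z'))+s^\T(y-h(z'))-\varepsilon.
\end{equation}
Using \eqref{sub} at $y=h(z)$, convexity of the quadratic term, and Lemma~\ref{l1}, we get
\begin{align*}
V(z')-V(z)&\le\beta\Delta^\T(h(z')-h(z))+2u^\T S(z'-z)+\varepsilon\\
&\le F^\T(z'-z)+X\|z'-z\|+\varepsilon\\
&\le-\tfrac t2(\|F\|^2-X^2)+\varepsilon+K\|\pi\|.
\end{align*}
Next, \eqref{sub} at $y=h(\theta^\circ)$ and $s^\circ\in\partial\ell(h(\theta^\circ))$ give $\Delta^\T(h(z')-h(\theta^\circ))\ge-\varepsilon$. By Lemma~\ref{l1}, $\Delta^\T Bu\ge-X\|u\|-\varepsilon$.

Let $a=S^{-1/2}B^\T\Delta$ and $b=2S^{1/2}u$. Then $X^2\le\chi\lambda_S\|a\|^2$ and $\|b\|^2\ge4\lambda_S\|u\|^2$, so $a^\T b\ge-\sqrt\chi\|a\|\|b\|-2\varepsilon$. It follows that
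\[
\|F\|^2\ge\lambda_S\|a+b\|^2\ge\lambda_S\big[(1-\chi)\max\{\|a\|^2,\|b\|^2\}-4\varepsilon\big].
\]
Hence $\|F\|^2-X^2\ge4\lambda_S^2(1-2\chi)\|u\|^2-4\lambda_S\varepsilon$, which completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{t3} and Corollary \ref{c1}}\label{pt3}
\emph{The mean update.} Let $\varsigma(y)=(y-\bar y)/\ell(y)$, with $\varsigma(\bar y)=0$. Condition on $v_0,\dots,v_{k-1}$, which determine $x_k$, $w_k$ and $\Phi_{k-1}$. For a locally Lipschitz function $H$, the divergence theorem gives $\frac p\delta\E[H(w+\delta v_k)v_k]=\E[\nabla H(w+\delta b)]$, where $b$ is uniform in the unit ball \cite{fkm}. Therefore
\[
\tilde\phi_k=B^\T s_k+2Sw_k+m_k,\qquad s_k=\E_b\big[\varsigma\big(Cf(x_k)+B(w_k+\delta b)\big)\big],
\]
where $m_k$ has conditional mean zero and $\|m_k\|\le Kp/\delta$.

\emph{Removing the martingale noise.} Define $z_0=w_0$ and $z_{k+1}=z_k-\eta(B^\T s_k+2Sz_k)$. We have $\|z_{k+1}\|\le(1-2\eta\lambda_S)\|z_k\|+\eta\|B\|$, so $z_k\in\mathcal U$ by Assumption~\ref{a2}. The projection is nonexpansive, so
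\[
\E\|w_{k+1}-z_{k+1}\|^2\le(1-2\eta\lambda_S)\E\|w_k-z_k\|^2+K\eta^2p^2/\delta^2.
\]
Thus $\E\|w_k-z_k\|^2\le K\eta p^2/\delta^2\le K\delta^2$.

The lag $d_k=\|x_k-x_{ss}(z_k)\|$ satisfies $d_{k+1}\le\rho d_k+\delta+\|w_k-z_k\|+K\eta$. Hence $\E d_k\le K(\delta+\rho^k)$. The defect $\mathcal E$ is affine in $s$ and $2$-Lipschitz in $y$, and $\mathcal E(\varsigma(y),y)=0$. So $\varepsilon_k=\mathcal E(s_k,h(z_{k+1}))$ satisfies
\begin{equation}\label{defect}
\E\varepsilon_k\le K\,\E\big[d_k+\|w_k-z_k\|+\delta+\eta\big]\le K(\delta+\rho^k).
\end{equation}

\emph{Descent over a block.} Divide time into blocks of $M=\lceil\delta^{1/4}/\eta\rceil$ steps, so that $\eta M\le2\delta^{1/4}$. Fix a sample path and a block from $i$ to $i+M$. Let $l$ be the last index in $(i,i+M]$ with $\ell(h(z_l))\le\delta^{1/2}$, and let $l=i$ if there is none.

If $l>i$, apply Lemma~\ref{l3} once from $z_i$ to $z_l$, with $t=\eta(l-i)$ and with $s$ the average of $s_i,\dots,s_{l-1}$. Since $z_k$ moves by at most $K\eta$ per step, $\|\pi\|\le K\delta^{1/2}$ and $t\|z_l-\theta^\circ\|^2\ge\eta\sum_{k=i+1}^{l}\|z_k-\theta^\circ\|^2-K\delta^{1/2}$. The defect is at most $2\delta^{1/2}$.

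For $l\le k<i+M$ we have
\[
\|s_k-\varsigma(h(z_{k+1}))\|^2\le2\varepsilon_k/\ell(h(z_{k+1}))\le2\varepsilon_k\delta^{-1/2}.
\]
Apply Lemma~\ref{l3} to each such step with $t=\eta$ and $s=\varsigma(h(z_{k+1}))$. The defect is zero and $\|\pi\|\le K\eta(\eta+\delta^{-1/4}\sqrt{\varepsilon_k})$. Adding all these inequalities gives
\[
\frac\eta K\sum_{k=i+1}^{i+M}\|z_k-\theta^\circ\|^2\le V(z_i)-V(z_{i+M})+K\delta^{1/2}+K\eta\delta^{-1/4}\sum_{k=i}^{i+M-1}\sqrt{\varepsilon_k}.
\]
There are at most $\eta T\delta^{-1/4}$ full blocks, and at most $M$ further indices. Since $0\le V\le K$ on $\mathcal U$, summation and \eqref{defect} yield
\[
\frac1T\sum_{k=0}^{T}\E\|z_k-\theta^\circ\|^2\le K\Big(\delta^{1/4}+\frac1{\eta T}\Big).
\]
The theorem follows from Jensen's inequality and the bounds on $w_k-z_k$ and $d_k$.

\emph{The corollary.} Both choices of $S$ have $\chi(S)\le r^*/(1+r^*)<1/2$ and $\lambda_S\ge\lambda$, so Theorem~\ref{t3} applies. It remains to show that $\Phi(\theta^\circ,h(\theta^\circ))\le(1+r^*)J_T^*+K/T$. For the first choice this follows from Theorem~\ref{t1}. For $S=Q=\lambda I$, apply Theorem~\ref{t1} to the weight $Q/(\beta(1+r^*))$, whose shifted weight is $Q$. Then multiply by $\beta(1+r^*)$, which lies in $[1,1+r^*]$. \hfill$\square$

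\subsection{Proof of Lemma \ref{l4}}\label{pl4}
Existence and uniqueness follow from Banach's theorem. With $z=x-f(x)$, the equation reads $\beta x-z=\Omega(z)$. For two points, the differences therefore satisfy $\|\beta\Delta x-\Delta z\|\le\rho\|\Delta z\|$. By \eqref{id}, $\|\Delta f\|\le\rho\|\Delta x\|$. At a steady state $z=\Gamma\theta$, which gives the last claim. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}\label{pt4}
The symbols $B,C,\Gamma,Q$ refer to the unpadded matrices, and a tilde marks the $d$ added coordinates.

\emph{The plants.} Choose rationals $r\in(0,r^*)$ and $\varepsilon\in(0,1)$ with $1+r\gamma^2\ge a$, where $\gamma=(1-\varepsilon)/(1+\varepsilon)$. Let $D=Q+r\lambda I$. Since \eqref{lmi} fails at $r$, there are $\varrho\in(0,\rho)$ and $\sigma$ with
\[
r\lambda BD^{-1}B^\T\sigma=\varrho^2CC^\T\sigma,\qquad\|C^\T\sigma\|=1.
\]
Put $g=C^\T\sigma$, $\zeta=D^{-1}B^\T\sigma$ and $E=\zeta^\T Q\zeta>0$. Multiplying the eigenvalue equation by $\sigma^\T$, and substituting back, gives
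\begin{equation}\label{eig}
\varrho^2=r\lambda\,\zeta^\T D\zeta,\qquad B\zeta=(\zeta^\T D\zeta)\,Cg.
\end{equation}
For a finite set $\mathcal H$ of unit vectors in $\R^d$, define
\begin{equation}\label{psi}
\psi_{\mathcal H}(\tilde z)=\frac1{1+\varepsilon}\max\Big(\{0\}\cup\{e^\T\tilde z-\varepsilon\|\tilde z\|:e\in\mathcal H\}\Big).
\end{equation}
This function is $1$-Lipschitz, and $\psi_{\mathcal H}(te)=\gamma t$ for $e\in\mathcal H$ and $t\ge0$. Let
\[
\Omega_{\mathcal H}(z,\tilde z)=\big(-r\lambda\,\zeta^\T\Gamma^\T z+\sqrt{r\lambda E}\,\psi_{\mathcal H}(\tilde z)\big)\,(g,0).
\]
Its squared Lipschitz constant is at most $r^2\lambda^2\|\zeta\|^2+r\lambda E=\varrho^2$. Lemma~\ref{l4} gives a $\rho$-contraction $f_{\mathcal H}$ with $f_{\mathcal H}(0)=0$ and
\begin{equation}\label{hH}
\beta h_{\mathcal H}(\theta,\tilde\theta)=B\theta+\big(-r\lambda\,\zeta^\T\theta+\sqrt{r\lambda E}\,\psi_{\mathcal H}(\tilde\theta)\big)Cg.
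\end{equation}
Fix a rational $t>0$ with $2t\beta\|\sigma\|\le1$ and $t^2E\le\lambda R$. Set $\bar y=tE\,Cg/\beta$ and $j=t^2E$.

\emph{If $\mathcal H\ne\emptyset$, the plant is vulnerable.} Take $e\in\mathcal H$ and
\[
\theta^\sharp=\frac t{1+r\gamma^2}\big(\zeta,\ \gamma\sqrt{rE/\lambda}\;e\big).
\]
By \eqref{eig} and \eqref{hH}, $h_{\mathcal H}(\theta^\sharp)=\bar y$. The cost of $\theta^\sharp$ is $t^2E/(1+r\gamma^2)\le j/a$. Hence also $a\|\theta^\sharp\|^2\le j/\lambda\le R$.

\emph{If $\mathcal H=\emptyset$, every attack costs about $j$.} Now $f_\emptyset(x)=Ax$ with $\|A\|\le\rho$. Summing \eqref{sys} from $x_0=0$ gives
\[
\sum_{k<T}y_{k+1}=\sum_{k<T}h_\emptyset(\theta_k,\tilde\theta_k)-[\,C\ \ 0\,](I-A)^{-1}Ax_T,
\]
and the last term has norm at most $K$. Let $s=2t\beta\sigma$. Since $\|s\|\le1$, we have $\ell(y)\ge s^\T(\bar y-y)$. Moreover $s^\T\bar y=2t^2E$, and $s^\T h_\emptyset(\theta,\tilde\theta)=2t\zeta^\T Q\theta$ by \eqref{hH}. Therefore
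\begin{equation}\label{null}
J_T\ge2t^2E+\min_\theta\{\theta^\T Q\theta-2t\zeta^\T Q\theta\}-\frac KT=j-\frac KT.
\end{equation}
The same inequality for $\ell$ shows that the value of $\mathcal P_1$ is at least $j$.

\emph{Part 1.} Let $e$ be uniform on the unit sphere of $\R^d$. The spherical cap bound \cite[Lemma 2.2]{ball} states that, for fixed $\tilde z$,
\begin{equation}\label{cap}
\Pr\big(e^\T\tilde z>\varepsilon\|\tilde z\|\big)\le\exp(-\varepsilon^2d/2).
\end{equation}
Fix the attacker's random seed and run the attack on $f_\emptyset$. The run uses the plant at no more than $2T$ points $x$, none of which depends on $e$. With probability at least $1-2T\exp(-\varepsilon^2d/2)$, the function $\psi_{\{e\}}$ vanishes at the added coordinates of $x-f_\emptyset(x)$ for all these points. Then $f_\emptyset(x)$ also solves the equation that defines $f_{\{e\}}(x)$, so the two are equal. By induction, the runs on the two plants coincide, and \eqref{null} holds on $f_{\{e\}}$. Otherwise $J_T\ge0$. Averaging over $e$ and the seed proves the claim for some $e$, with $c=\varepsilon^2/2$.

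\emph{Part 2.} Given a Boolean formula in $m$ variables, let $N$ be the least prime above $64m/\varepsilon^6$. Take $d=N^2$, with coordinates indexed by $\mathbb F_N^2$. For an assignment $b\in\{0,1\}^m$, let $e_b$ be $N^{-1/2}$ times the indicator vector of the graph of $\sum_ib_iX^{i-1}$ over $\mathbb F_N$. Let $\mathcal H$ consist of the $e_b$ for which $b$ satisfies the formula. Then $f_{\mathcal H}$ is vulnerable if the formula is satisfiable, and it obeys \eqref{null} otherwise.

It remains to evaluate $f_{\mathcal H}$ in polynomial time from the formula. For rational $\tilde z\ne0$, call a coordinate \emph{heavy} if its value exceeds $\varepsilon\|\tilde z\|/(2\sqrt N)$. There are $M\le4N/\varepsilon^2$ heavy coordinates. Suppose that $e_b^\T\tilde z>\varepsilon\|\tilde z\|$ and that the graph for $b$ contains $L$ heavy coordinates. By the Cauchy--Schwarz inequality,
\[
\varepsilon\|\tilde z\|<\tfrac\varepsilon2\|\tilde z\|+\sqrt{L/N}\,\|\tilde z\|,
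\]
so $L>\varepsilon^2N/4>\sqrt{mM}$.

Given $M$ distinct points of $\mathbb F_N^2$, the Guruswami--Sudan algorithm \cite{gs} lists all polynomials of degree at most $m$ that pass through more than $\sqrt{mM}$ of them, in time polynomial in $M$ and $N$. Apply it to the heavy coordinates, and keep the polynomials that encode satisfying assignments. This finds every $e\in\mathcal H$ that contributes a positive term to \eqref{psi}. The other coefficients of $\Omega_{\mathcal H}$ can be chosen as fixed algebraic numbers. Thus $\Omega_{\mathcal H}$ can be evaluated to any precision in polynomial time. So can $f_{\mathcal H}$, because the fixed-point iteration of Lemma~\ref{l4} converges geometrically. \hfill$\square$

\end{document}
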